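\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\hx}{\hat x}
\DeclareMathOperator{\prog}{prog}
\DeclareMathOperator{\prox}{prox}

\title{\Large\bfseries A Short Proof of the Tight Stochastic Complexity of\\
Nonconvex-Strongly-Concave Minimax Optimization}
\author{Claude}
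\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou proved that zero-respecting algorithms need $\Theta(\kappa LG\sigma^2\eps^{-4})$ stochastic gradients to reach Moreau-envelope stationarity in nonconvex-strongly-concave minimax optimization, so that SAPD+ is optimal. Here $L$ is the smoothness constant, $\kappa$ the condition number, $G$ the initial primal-dual gap, and $\sigma^2\ge\eps^2$ the variance. We give a short proof of this theorem, on the same problem class and for a wider range of parameters. The hard instance is written directly as a minimax problem, using one smooth step function and one dual variable per link. Its primal gradient is large because a dual variable is pushed to the boundary of its box. The factor $\kappa$ then comes from rescaling the dual variables. The argument imports no hard function and no earlier lower bound.
\end{abstract}

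\section{Introduction}\label{sec:intro}

This paper concerns the problem
\[
\min_{x\in\R^{d_x}}\Phi(x),\qquad \Phi(x)=\max_{y\in\Y}f(x,y),
\]
for an $L$-smooth objective $f$ that is $\mu$-strongly concave in $y$ and accessible through stochastic gradients of variance at most $\sigma^2$. Put $\kappa=L/\mu$. When $\sigma\ge\eps$, the method SAPD+ \cite{sapd} finds an $\eps$-stationary point of the Moreau envelope of $\Phi$ in $O(\kappa LG\sigma^2\eps^{-4})$ calls, where $G$ bounds the initial primal-dual gap. Zhou \cite{zhou} showed that no zero-respecting algorithm does better.

Zhou's proof starts from the hard function of Carmon et al.\ \cite{carmon} and builds an objective whose primal function reproduces it exactly. This requires two dual variables per link, a correction that cancels unwanted squares, and numerical estimates for products of special functions. A two-case invariant then tracks the discovered coordinates, and a smoothness estimate for $\Phi$ carries the result over to the envelope. The other proofs of a linear dependence on $\kappa$ that we know also begin with a chain for minimization and lift it \cite{zwy,songxu,fresh}. We therefore ask:
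\begin{center}
\emph{Can the hard minimax problem be written down and checked directly?}
\end{center}
It can. Up to scaling, our instance is
\begin{equation}\label{eq:F}
F(u,v)=\sum_{i=1}^T\Big[v_i\big(a(u_{i-1})-u_i\big)-\tfrac12v_i^2-a(u_{i-1})+h(u_i)\Big],
\qquad u\in\R^T,\ v\in[-1,1]^T.
\end{equation}
Here $u_0=1$ is a constant, and $a$ is a smooth step that rises from $0$ to $2$ on $[0,1]$. The term $h$ serves only to keep $F$ bounded below.

\paragraph{Why the proof is short.}
At the first index with $u_i\le1$, the coefficient $a(u_{i-1})-u_i$ is at least $1$, so the maximizing $v_i$ equals $1$. This contributes $-1$ to the derivative in $u_i$. The constraint $v_{i+1}\le1$ prevents the next link from cancelling that contribution. Nonstationarity is thus a sign check, and the primal function never has to be computed. Stretching $v$ by a factor of order $\sqrt\kappa$ leaves the primal function unchanged and divides the dual gradient by that factor. The same noise then hides each link about $\kappa$ times longer.

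\paragraph{Contributions.}
The complexity theorem is Zhou's. What we offer is the following.
\begin{itemize}
\item \textbf{A direct proof of the lower bound.} Three short lemmas give the result on Zhou's class, with an exact primal oracle. They use calculus, Danskin's formula, and the formula for the gradient of a Moreau envelope.
\item \textbf{Both criteria in a wider regime.} One argument covers the envelope gradient and the primal gradient. It needs $\kappa\ge36$ and $\eps^2\le LG/288$, whereas \cite[Theorem~1]{zhou} assumes $\kappa\ge370$ and $\eps^2\le LG/162800$.
\end{itemize}

Sections~\ref{sec:prelim}--\ref{sec:results} contain the definitions, the earlier work, and the statements. The whole lower bound is proved in Section~\ref{sec:construction}. Section~\ref{sec:match} combines it with the SAPD+ guarantee, which \cite{zhou} also takes from \cite{sapd}. Appendix~\ref{app:sapd} reproves that guarantee and may be skipped by a reader who accepts it.

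\section{Preliminaries}\label{sec:prelim}

The model is that of \cite{zhou}. Vector norms are Euclidean, matrix norms are spectral, and the constants in $O$, $\Omega$, and $\Theta$ are absolute.

\subsection{The problem class}

\begin{definition}\label{def:class}
For $0<\mu\le L$ and $G>0$, the class $\M(L,\mu,G)$ contains the problems, in all finite dimensions, such that:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\Y$ is a compact box with $0\in\Y$;
\item $f$ is $C^2$ near $\R^{d_x}\times\Y$, and $\nabla f$ is $L$-Lipschitz on $\R^{d_x}\times\Y$;
\item each $f(x,\cdot)$ is $\mu$-strongly concave on $\Y$;
\item each $f(\cdot,y)$ with $y\in\Y$ is bounded below, and
$G_0:=\max_{y\in\Y}f(0,y)-\inf_xf(x,0)\le G$.
\end{enumerate}
\end{definition}

Because $\Phi\ge f(\cdot,0)$, condition (iv) implies $\Phi(0)-\inf\Phi\le G$.

\subsection{Oracles and algorithms}

\begin{definition}\label{def:oracle}
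An \emph{oracle of variance at most $\sigma^2$} answers a query $(x,y)\in\R^{d_x}\times\Y$ with a vector $\Ocal(x,y;\xi)$, where $\xi$ is drawn independently at each call and
\[
\E\,\Ocal(x,y;\xi)=\nabla f(x,y),\qquad
\E\norm{\Ocal(x,y;\xi)-\nabla f(x,y)}^2\le\sigma^2.
\]
An adaptive, possibly randomized algorithm is \emph{zero-respecting} if a coordinate of a query or of its output can be nonzero only when that coordinate was nonzero in an earlier answer.
\end{definition}

In particular, the first query is the origin. The output after $N$ calls is denoted by $\hx^N\in\R^{d_x}$. A run that stops early is completed with queries at the origin.

\subsection{The stationarity criterion}

Let $\eta=1/(2L)$ and $\Phi_\eta(x)=\min_w\{\Phi(w)+L\norm{w-x}^2\}$. The function $\Phi+\frac L2\norm{\cdot}^2$ is convex, so this minimum is attained at a single point $\prox(x)$. Write $y^*(x)$ for the unique maximizer of $f(x,\cdot)$. We use Danskin's formula and the standard envelope identity (see \cite{lin,davis}):
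\begin{equation}\label{eq:standard}
\nabla\Phi(x)=\nabla_xf(x,y^*(x)),\qquad
\nabla\Phi_\eta(x)=2L\big(x-\prox(x)\big)=\nabla\Phi(\prox(x)).
\end{equation}
The complexity $\mathfrak N_{\rm env}(\M,\sigma,\eps)$ is the least $N$ for which some zero-respecting algorithm achieves $\E\norm{\nabla\Phi_\eta(\hx^N)}\le\eps$ for all problems in $\M$ and all oracles of variance at most $\sigma^2$. The algorithm is given the parameters and the box.

\section{Related Work}\label{sec:related}

\paragraph{Algorithms.}
Stochastic gradient descent ascent needs $O(\kappa^3\eps^{-4})$ calls \cite{lin}, and a smoothed alternating variant has leading term $O(\kappa^2\eps^{-4})$ \cite{yang}. SAPD+ is an inexact proximal-point method that reduces this to $O(\kappa\eps^{-4})$ \cite{sapd}.

\paragraph{Lower bounds.}
Nonconvex zero-chains, and the device of inspecting the first small coordinate, come from Carmon et al.\ \cite{carmon}. Arjevani et al.\ \cite{arjevani} introduced the oracle that reveals the next coordinate only after a Bernoulli success. Li et al.\ \cite{li} obtained a stochastic minimax bound of order $\kappa^{1/3}\eps^{-4}$. Noise placed on a dual coordinate is used by Wu, Gu, and Yang \cite{wgy} for nonconvex-concave problems, and by Zhou \cite{zhou}. We keep Zhou's plan of hiding, on each link, a dual signal of order $\eps/\sqrt\kappa$.

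\paragraph{Other proofs of the linear dependence.}
Zhang, Wu, and Yang \cite{zwy} use the lift $\alpha H(\beta y)-\frac\nu2\norm{y-\gamma x}^2$, where $H$ is the function of \cite{carmon}. They combine the known properties of $H$ with a transfer result for the lift and a comparison between primal and envelope gradients. Their dual domain is unconstrained, and their objective is unbounded below in $x$. Hence $G_0=\infty$, and the instance lies outside $\M$. Song and Xu \cite{songxu} lift a product-weighted chain over a dual ball. Wu et al.\ \cite{fresh} lift a chain and hide it in random subspaces, which lets them treat all randomized algorithms on unconstrained domains. These three papers contain further results that we do not reprove.

\paragraph{Ingredients shared with recent work.}
The closest construction to ours is the outer chain in the deterministic nonconvex-concave lower bound of Pan, Zheng, and Li \cite[Section~4.1.1]{pan}. Its links have the form $\rho(q(u_{i-1})-u_i)-q(u_{i-1})$, with $\rho$ a smoothed positive part and $q$ a threshold. Maximizing \eqref{eq:F} over $v$ gives, apart from $h$, links of this form with $\rho$ the Huber function. The shape of our primal chain is therefore theirs. Our observation is that the smoothing itself can serve as the inner maximization. Writing the Huber function as $\max_{|v|\le1}(vs-v^2/2)$, as in Nesterov's smoothing \cite{nesterov}, supplies the box, the strong concavity, and the coordinate to hide. Two other shortcuts also have precedents. Progress is counted over pairs $(x_i,y_i)$ in \cite[Section~3]{zwy}, and a gradient bound is applied at the proximal point in \cite[Lemma~3.2]{songxu}. We prove what we need of each.

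\section{Main Results}\label{sec:results}

The first statement contains \cite[Theorem~1]{zhou}.

\begin{theorem}[Tight stochastic complexity]\label{thm:main}
Let $L,\mu,G,\eps>0$ satisfy
\begin{equation}\label{eq:regime}
\kappa=\frac L\mu\ge36,\qquad \eps^2\le\frac{LG}{288},
\end{equation}
and let $\sigma\ge\eps$. Then
\[
\mathfrak N_{\rm env}(\M(L,\mu,G),\sigma,\eps)=\Theta\!\left(\frac{\kappa LG\sigma^2}{\eps^4}\right).
\]
SAPD+ achieves this rate when it returns a uniformly random outer iterate. The lower bound needs noise only in the dual component of the oracle.
\end{theorem}

Its lower half has the following explicit form, valid at every noise level.

\begin{theorem}[Lower bound for both criteria]\label{thm:lower}
Assume \eqref{eq:regime} and let $\sigma\ge0$. There are a problem $f\in\M(L,\mu,G)$ with $\norm{\nabla^2_{xy}f}\le\sqrt{\mu L}$ and an oracle of variance at most $\sigma^2$, exact in its primal component, with the following property. If
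\begin{equation}\label{eq:budget}
N\le\frac{LG}{1152\,\eps^2}\left(1+\frac{\kappa\sigma^2}{576\,\eps^2}\right),
\end{equation}
then every zero-respecting algorithm has $\E\norm{\nabla\Phi_\eta(\hx^N)}>\eps$ and $\E\norm{\nabla\Phi(\hx^N)}>\eps$.
\end{theorem}

Since the primal gap is at most $G$, the choice $G=\Delta$ also recovers the primal-gradient bound of \cite[Theorem~2]{zhou}. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[htbp]
\centering\small
\caption{What each step of the lower bound requires.}\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Step & Zhou \cite{zhou} & This paper\\
\midrule
Large gradient & Chain of \cite{carmon}, cancellation identity, interior maximizer & One sign check\\
Smoothness & Estimates for products of special functions & $30+1+5=36$\\
Envelope & Lipschitz bounds for $y^*$ and $\nabla\Phi$ & Identity \eqref{eq:standard}\\
Progress & Two-case invariant for primal and dual supports & Inequality \eqref{eq:progress}\\
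\bottomrule
\end{tabular}
\end{table}

\section{The Saturating Dual Chain}\label{sec:construction}

We first examine \eqref{eq:F}, whose only parameter is $T$. We then rescale it and add noise.

\subsection{Step 1: The chain at unit scale}

Set
\[
a(t)=\begin{cases}
0,&t\le0,\\
2t-\sin(2\pi t)/\pi,&0\le t\le1,\\
2,&t\ge1,
\end{cases}
\qquad\qquad
h(t)=\int_0^{|t|}a(s-1)\,\mathrm ds.
\]
On $[0,1]$ we have $a'(t)=2-2\cos(2\pi t)$ and $a''(t)=4\pi\sin(2\pi t)$, and both vanish at the endpoints. So $a$ is $C^2$, with
\[
a(0)=a'(0)=0,\qquad 0\le a\le2,\qquad 0\le a'\le4,\qquad |a''|\le13.
\]
It follows that $h$ is $C^2$, vanishes on $[-1,1]$, and satisfies
\[
h'\le0\ \text{ on }(-\infty,1],\qquad 0\le h''\le4,\qquad h(t)\ge\max\{0,|t|-2\}.
\]
For $T\ge1$, define $F$ by \eqref{eq:F}. With the conventions $u_0=1$ and $v_{T+1}=1$, for $1\le i\le T$,
\begin{align}
\partial_{u_i}F&=-v_i-(1-v_{i+1})\,a'(u_i)+h'(u_i),\label{eq:du}\\
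\partial_{v_i}F&=a(u_{i-1})-u_i-v_i.\label{eq:dv}
\end{align}

\begin{lemma}[The unit chain]\label{lem:unit}
The following hold on $\R^T\times[-1,1]^T$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $u_T\le1$ and $v$ maximizes $F(u,\cdot)$, then $\norm{\nabla_uF(u,v)}\ge1$.
\item $\nabla^2_{vv}F=-I$, $\norm{\nabla^2_{uv}F}\le5$, and $\norm{\nabla^2F}\le36$.
\item $F$ is bounded below, $F(0,v)\le0$, and $F(u,0)\ge-2T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $i\ge1$ be the first index with $u_i\le1$. Then $u_{i-1}\ge1$, so $a(u_{i-1})-u_i\ge1$. By \eqref{eq:dv}, $\partial_{v_i}F>0$ whenever $v_i<1$, so the maximizer has $v_i=1$. The last two terms of \eqref{eq:du} are nonpositive, and hence $\partial_{u_i}F\le-1$.

(b) Equation \eqref{eq:dv} gives $\nabla^2_{vv}F=-I$. By \eqref{eq:du}, the block $\nabla^2_{uu}F$ is diagonal, with entries of size at most $2\cdot13+4=30$. The block $\nabla^2_{uv}F$ is $-I$ plus one superdiagonal with entries $a'(u_i)\in[0,4]$, so its norm is at most $5$. Thus $\norm{\nabla^2F}\le30+1+5$.

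(c) We have $h(u_i)-v_iu_i\ge-2$, and the other terms of \eqref{eq:F} are bounded. Also $F(0,v)=2v_1-2-\frac12\norm v^2\le0$ and $F(u,0)=\sum_i[h(u_i)-a(u_{i-1})]\ge-2T$.
\end{proof}

\subsection{Step 2: Stretching the dual variables}

Let
\[
\lambda=\frac{72\eps}{L},\qquad R=\frac{\sqrt\kappa}{6}\,\lambda,\qquad
T=\left\lfloor\frac{LG}{288\eps^2}\right\rfloor .
\]
The conditions \eqref{eq:regime} say exactly that $R\ge\lambda$ and $T\ge1$. On $\R^T\times\Y$ with $\Y=[-R,R]^T$, define
\[
f(x,y)=2\eps\lambda\,F(u,v),\qquad u=x/\lambda,\quad v=y/R.
\]
Then
\begin{equation}\label{eq:scaled}
\nabla_xf=2\eps\,\nabla_uF,\qquad \nabla_yf=\frac{12\eps}{\sqrt\kappa}\,\nabla_vF.
\end{equation}

\begin{lemma}[The scaled instance]\label{lem:scaled}
We have $f\in\M(L,\mu,G)$ and $\norm{\nabla^2_{xy}f}\le\sqrt{\mu L}$. If $x_T=0$, then $\norm{\nabla\Phi(x)}\ge2\eps$ and $\norm{\nabla\Phi_\eta(x)}\ge2\eps$.
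\end{lemma}

\begin{proof}
The function $f$ is $C^2$. On the convex set $\R^T\times\Y$, Lemma~\ref{lem:unit}(b) and $R\ge\lambda$ give
\[
\norm{\nabla^2f}\le36\cdot\frac{2\eps}{\lambda}=L,\qquad
\nabla^2_{yy}f=-\frac{2\eps\lambda}{R^2}I=-\mu I,\qquad
\norm{\nabla^2_{xy}f}\le\frac{10\eps}{R}=\frac56\sqrt{\mu L}.
\]
By Lemma~\ref{lem:unit}(c), $f$ is bounded below and $G_0\le4\eps\lambda T=288\eps^2T/L\le G$.

Lemma~\ref{lem:unit}(a), with \eqref{eq:standard} and \eqref{eq:scaled}, shows that $\norm{\nabla\Phi(w)}\ge2\eps$ whenever $w_T\le\lambda$. If $x_T=0$, this applies to $w=x$. Now take $w=\prox(x)$ and use \eqref{eq:standard}. If $w_T\le\lambda$, then $\norm{\nabla\Phi_\eta(x)}=\norm{\nabla\Phi(w)}\ge2\eps$. Otherwise $\norm{\nabla\Phi_\eta(x)}=2L\norm{x-w}>2L\lambda>2\eps$.
\end{proof}

\subsection{Step 3: Hiding one dual derivative}

For $(x,y)\in\R^T\times\R^T$, let $\prog(x,y)$ be the largest $i$ with $(x_i,y_i)\ne(0,0)$, and put $\prog(0,0)=0$. Let $\xi\sim\operatorname{Bernoulli}(p)$, where
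\[
\frac1p=1+\frac{\kappa\sigma^2}{576\eps^2}.
\]
At a query with $k=\prog(x,y)<T$, the oracle $\Ocal$ returns $\nabla f(x,y)$ with the single entry $\partial_{y_{k+1}}f$ multiplied by $\xi/p$. If $k=T$, it returns $\nabla f(x,y)$. Its primal component is always exact.

\begin{lemma}[The oracle]\label{lem:oracle}
The oracle $\Ocal$ is unbiased and has variance at most $\sigma^2$. At every query,
\begin{equation}\label{eq:progress}
\prog\big(\Ocal(x,y;\xi)\big)\le\prog(x,y)+\xi.
\end{equation}
\end{lemma}

\begin{proof}
Only $k<T$ needs an argument. For $i>k$ we have $u_i=v_i=0$, so \eqref{eq:du} and \eqref{eq:dv} reduce to $\partial_{u_i}F=0$ and $\partial_{v_i}F=a(u_{i-1})$. The latter is zero for $i>k+1$. Thus $\partial_{y_{k+1}}f$ is the only entry of index above $k$ that can be nonzero. The oracle erases it when $\xi=0$, which proves \eqref{eq:progress}. By \eqref{eq:scaled} and $0\le a\le2$, this entry has size at most $24\eps/\sqrt\kappa$. The multiplier $\xi/p$ has mean $1$ and variance $1/p-1$. So $\Ocal$ is unbiased, with variance at most $(1/p-1)\cdot576\eps^2/\kappa=\sigma^2$.
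\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
The pair $(f,\Ocal)$ is admissible by Lemmas~\ref{lem:scaled} and~\ref{lem:oracle}. Let $S_t$ count the calls with $\xi=1$ among the first $t$. If the first $t$ answers have progress at most $S_t$, then so does the next query of a zero-respecting algorithm. By \eqref{eq:progress}, the next answer then has progress at most $S_{t+1}$. By induction, $\hx^N_T=0$ whenever $S_N<T$.

Since $\lfloor r\rfloor>r/2$ for $r\ge1$, we have $T>LG/(576\eps^2)$, and \eqref{eq:budget} gives $N<T/(2p)$. By Markov's inequality, $\Prob(S_N\ge T)\le Np/T<1/2$. So $\hx_T^N=0$ with probability greater than $1/2$. On that event both gradient norms are at least $2\eps$, by Lemma~\ref{lem:scaled}. Both expectations therefore exceed $\eps$.
\end{proof}

\section{Matching the Upper Bound}\label{sec:match}

The other half of Theorem~\ref{thm:main} is the known guarantee for SAPD+.

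\begin{proposition}[{Zhang, Aybat, and G\"urb\"uzbalaban \cite[Theorems~1 and~3]{sapd}}]\label{prop:sapd}
Let $\sigma\ge\eps>0$ and $\eps^2\le LG$. There are step sizes and loop lengths, depending only on $L,\mu,G,\sigma,\eps$, with the following property. For every problem in $\M(L,\mu,G)$ and every oracle of variance at most $\sigma^2$, SAPD+ started at the origin makes $O(\kappa LG\sigma^2\eps^{-4})$ calls, and a uniformly random outer iterate $\hx$ satisfies $\E\norm{\nabla\Phi_\eta(\hx)}\le\eps$.
\end{proposition}

The January 2023 version of \cite{sapd} states this for the best outer iterate. The form above is the one that \cite{zhou} takes from the October 2024 revision. Appendix~\ref{app:sapd} recalls the method and proves the proposition directly, so nothing here depends on the version.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:lower} gives $\mathfrak N_{\rm env}>\kappa LG\sigma^2/(1152\cdot576\,\eps^4)$, with an exact primal oracle. SAPD+ forms its queries and output from earlier iterates and answers by linear combinations and projections onto $\Y$. Such a projection acts on each coordinate separately and fixes zero. So SAPD+ is zero-respecting, and Proposition~\ref{prop:sapd} gives the upper bound.
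\end{proof}

\section{Conclusion}

The optimality of SAPD+ among zero-respecting algorithms can be read from the two derivative formulas \eqref{eq:du} and \eqref{eq:dv}. A saturated dual variable keeps the primal gradient large, and each new link is reached through one bounded dual derivative. The condition number enters through a change of scale. Like the theorem of \cite{zhou}, the result concerns a bounded dual box and general unbiased estimators. For unconstrained dual domains, mean-squared smooth oracles, and unrestricted algorithms, see \cite{zwy,songxu,fresh}.

\appendix
\section{Proof of the SAPD+ Guarantee}\label{app:sapd}

This appendix is included for completeness and is not used in the lower bound. Its plan, which is to contract a regularized duality gap and then move the proximal center, follows \cite{yan,sapd}. Only the numerical parameters and the presentation differ.

\subsection{The method}

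Set
\[
\tau=\frac{\eps^2}{4032L\sigma^2}\le\frac1{12L},\qquad
n=\left\lceil\frac{84}{\mu\tau}\right\rceil,\qquad
K=\left\lceil\frac{160LG}{\eps^2}\right\rceil.
\]
The outer iterates are $z^t=(x^t,y^t)$, with $z^0=0$. Stage $t\in\{0,\dots,K-1\}$ works with
\[
f_t(x,y)=f(x,y)+L\norm{x-x^t}^2,
\]
which is $L$-strongly convex and $3L$-smooth in $x$. Starting from $z_0=z^t$, it computes $z_k=(x_k,y_k)$ by
\[
y_{k+1}=\Pi_\Y\big(y_k+\tau(g_k+q_k)\big),\qquad x_{k+1}=x_k-\tau d_k\qquad(0\le k<n).
\]
Here $g_k=\nabla_yf(z_k)+\zeta_k$ and $d_k=\nabla_xf_t(x_k,y_{k+1})+\omega_k$ each use one oracle call, with errors $\zeta_k$ and $\omega_k$. The momentum is $q_0=0$ and $q_k=g_k-g_{k-1}$. The stage returns $z^{t+1}=\frac1n\sum_{k=1}^nz_k$, and the final output is uniform on $x^0,\dots,x^{K-1}$. This is SAPD+ with momentum parameter $1$. It makes $2nK=O(\kappa LG\sigma^2\eps^{-4})$ calls.

For the analysis, define $g_n$ and $q_n$ by taking $\zeta_n=0$. Since $\nabla f$ is Lipschitz and the noise has bounded variance, the iterates are square-integrable and all expectations below are finite.

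\subsection{One stage}

\begin{lemma}\label{lem:inner}
For every square-integrable random point $z=(x,y)\in\R^{d_x}\times\Y$, possibly depending on the whole run,
\[
\E\big[f_t(x^{t+1},y)-f_t(x,y^{t+1})\big]\le\frac{\E\norm{z-z^t}^2}{n\tau}+18\tau\sigma^2.
\]
\end{lemma}

\begin{proof}
Let $s_k=\norm{z_{k+1}-z_k}$ and $e_k=(\omega_k,-\zeta_{k+1})$. Concavity in $y$, with convexity and smoothness in $x$, gives
\[
f_t(x_{k+1},y)-f_t(x,y_{k+1})\le\ip{g_{k+1}-\zeta_{k+1}}{y-y_{k+1}}+\ip{d_k-\omega_k}{x_{k+1}-x}+\tfrac{3L}2s_k^2.
\]
Substitute $g_{k+1}=(g_k+q_k)+(q_{k+1}-q_k)$ and apply the projection inequality to the updates. The right side is then at most
\begin{equation}\label{eq:onestep}
\frac{\norm{z-z_k}^2-\norm{z-z_{k+1}}^2-s_k^2}{2\tau}+\frac{3L}2s_k^2
+\ip{q_{k+1}-q_k}{y-y_{k+1}}+\ip{e_k}{z-z_{k+1}}.
\end{equation}
We sum over $0\le k<n$, write $Q=\sum_k\E s_k^2$, and use $\ip bc\le2\tau\norm b^2+\norm c^2/(8\tau)$.

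The momentum terms sum to $\ip{q_n}{y-y_n}+\sum_{k=1}^{n-1}\ip{q_k}{y_{k+1}-y_k}$. Since $\E\norm{q_{k+1}}^2\le3L^2\E s_k^2+6\sigma^2$, their expected sum is at most
\[
\frac{\E\norm{z-z_n}^2+Q}{8\tau}+6\tau L^2Q+12n\tau\sigma^2.
\]
For the noise terms, write
\[
\ip{e_k}{z-z_{k+1}}=\ip{e_k}{z-z_0}+\ip{e_k}{z_0-(x_k,y_{k+1})}+\ip{\omega_k}{x_k-x_{k+1}}.
\]
The middle term has mean zero, because $x_k$ is fixed before $\omega_k$ is drawn and $y_{k+1}$ before $\zeta_{k+1}$. Orthogonality of martingale differences gives $\E\norm{\sum_ke_k}^2\le2n\sigma^2$. The expected sum of the noise terms is therefore at most
\[
\frac{\E\norm{z-z_0}^2+Q}{8\tau}+6n\tau\sigma^2.
\]
In total, $Q$ has coefficient $-\frac1{4\tau}+\frac{3L}2+6\tau L^2<0$, and $\E\norm{z-z_n}^2$ also has a negative coefficient. So the expected sum of \eqref{eq:onestep} is at most $\E\norm{z-z_0}^2/\tau+18n\tau\sigma^2$. Divide by $n$ and apply Jensen's inequality to the average $z^{t+1}$.
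\end{proof}

\subsection{Summing over the stages}

\begin{proof}[Proof of Proposition~\ref{prop:sapd}]
Let $\Gamma_t(x,y)=\max_{y'\in\Y}f_t(x,y')-\min_{x'}f_t(x',y)$, and put $A_t=\Gamma_t(z^t)$ and $B_t=\Gamma_t(z^{t+1})$. Strong convexity and strong concavity give
\begin{equation}\label{eq:growth}
\Gamma_t(x,y)\ge\tfrac L2\norm{x-x'}^2+\tfrac\mu2\norm{y-y'}^2
\end{equation}
in two cases: when $(x',y')$ attains the extrema defining $\Gamma_t(x,y)$, and when $(x',y')$ is the saddle point $z_*$ of $f_t$. The primal part of $z_*$ is $\prox(x^t)$, so \eqref{eq:standard} yields $\norm{\nabla\Phi_\eta(x^t)}^2\le8LA_t$.

Let $\bar z=(\bar x,\bar y)$ attain the extrema defining $B_t$. By \eqref{eq:growth} and $\mu\le L$,
\[
\norm{\bar z-z^t}^2\le3\big(\norm{\bar z-z^{t+1}}^2+\norm{z^{t+1}-z_*}^2+\norm{z_*-z^t}^2\big)\le\frac6\mu(2B_t+A_t).
\]
Lemma~\ref{lem:inner} with $z=\bar z$ and $n\tau\mu\ge84$ gives $\E B_t\le\frac1{14}\E(2B_t+A_t)+18\tau\sigma^2$. Rearranging,
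\begin{equation}\label{eq:contract}
\E B_t\le\tfrac1{12}\E A_t+21\tau\sigma^2.
\end{equation}

Next let $\delta=x^{t+1}-x^t$. We have $f_{t+1}(w,y)=f_t(w,y)-2L\ip{w-x^{t+1}}{\delta}-L\norm\delta^2$. Strong convexity of $f_t(\cdot,y^{t+1})$ around its minimizer $\bar x$ therefore gives
\begin{align*}
A_{t+1}&\le B_t+\max_w\Big\{2L\ip{w-x^{t+1}}{\delta}-\tfrac L2\norm{w-\bar x}^2\Big\}\\
&=B_t+2L\ip{\bar x-x^{t+1}}{\delta}+2L\norm\delta^2\le2B_t+4L\norm\delta^2,
\end{align*}
where the last step uses Young's inequality and \eqref{eq:growth}. Also $\min_wf_t(w,y^{t+1})\le\Phi(x^t)$, so $B_t\ge\Phi(x^{t+1})+L\norm\delta^2-\Phi(x^t)$. Hence $A_{t+1}\le6B_t+4(\Phi(x^t)-\Phi(x^{t+1}))$, and by \eqref{eq:contract},
\[
\E A_{t+1}\le\tfrac12\E A_t+126\tau\sigma^2+4\,\E\big[\Phi(x^t)-\Phi(x^{t+1})\big].
\]
Sum over $0\le t<K$, using $A_0\le G$, $A_K\ge0$, and $\Phi(0)-\inf\Phi\le G$. This gives $\sum_{t<K}\E A_t\le10G+252K\tau\sigma^2$, and so
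\[
\frac1K\sum_{t<K}\E\norm{\nabla\Phi_\eta(x^t)}^2\le\frac{80LG}K+2016L\tau\sigma^2\le\eps^2.
\]
By Jensen's inequality, the uniformly selected iterate satisfies $\E\norm{\nabla\Phi_\eta(\hx)}\le\eps$.
\end{proof}

\end{document}
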